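\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\def\mR{\mathbb{R}}
\def\mRd{\mathbb{R}^d}
\def\ve{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[A Square-Root C\'ea Lemma for Optimal Transport]{A Square-Root C\'ea Lemma and A Posteriori Error Estimates for Discrete Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether semi-discrete and fully-discrete schemes approximate an optimal transport map $T$ as well as their mesh allows, and whether their error can be read off the computed solution. For a source density bounded above and below, and with no regularity assumption on $T$, we prove that the $L^2$ error is at most $Ch^{1/4}\min\{\omega,\eta\}^{1/2}$. Here $\omega$ is the $L^2$ modulus of continuity of $T$ at the mesh size $h$, and $\eta$ is its computable discrete counterpart. Maps of class $W^1_q$ are thus approximated with rate $O(h^{1-1/(2q)})$. For semi-discrete schemes these exponents, and their $L^p$ versions, are optimal in every dimension $d\ge2$, even with Voronoi masses on a Cartesian grid. In particular, C\'ea's lemma fails in $L^p$ for every $1<p<\infty$.
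\end{abstract}

\maketitle

\section{Introduction}
Optimal transport (OT) with quadratic cost \cite{Brenier,Villani} is often computed by replacing one or both measures with Dirac masses and solving the resulting finite problem. The error of such a method is a perturbation error for a fully nonlinear and possibly degenerate equation. Two basic tools of numerical analysis, C\'ea's lemma and a posteriori error estimates, therefore cannot be taken for granted. In this section we recall the methods, pose our question, and describe what remains of these two tools.

\subsection{Discrete Optimal Transport}
Let $\mu,\nu$ be compactly supported probability measures on $\mRd$, and let $\mu$ have a density $f$ on a domain $X$. The optimal plan for the cost $|x-y|^2$ is $\gamma=(id,T)_\#\mu$, where $T=\nabla\varphi$ and $\varphi$ is convex \cite{Brenier}. We write $B_r(x)$ for the closed ball and $B_r=B_r(0)$. Given $h>0$, split $X$ into finitely many sets $V_i\subset B_h(x_i)$, for instance the Voronoi cells of the nodes $x_i$, and set
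\begin{equation}\label{E:muh}
f_i:=\mu(V_i)>0,\qquad \mu_h:=\sum_i f_i\,\delta_{x_i}.
\end{equation}
A \emph{semi-discrete} scheme keeps $\nu_h:=\nu$, whereas a \emph{fully-discrete} scheme obtains $\nu_h$ from $\nu$ as in \eqref{E:muh}. Both compute an optimal plan $\gamma_h=\sum_i f_i\,\delta_{x_i}\otimes\nu_i$ between $\mu_h$ and $\nu_h$, along with a convex potential $\varphi_h$. If $\nu_h=\nu$ has a density, then $f_i\nu_i$ is the restriction of $\nu$ to the Laguerre cell $F_i=\partial\varphi_h(x_i)\cap\supp\nu$. The discrete transport map is given by the barycenters
\[
T_h(x):=m_i:=\int y\,d\nu_i(y)\qquad\forall\,x\in V_i .
\]
For $1\le p<\infty$ we consider the errors
\[
E_p:=\Big(\sum_i\int_{V_i}\int|T(x)-y|^p\,d\nu_i(y)\,d\mu(x)\Big)^{\frac1p},
\qquad
\wt E_p:=\Big(\int|T(x)-y|^p\,d\gamma_h\Big)^{\frac1p},
\]
where $T(x_i)$ is any element of $\partial\varphi(x_i)$. The first one satisfies $\|T-T_h\|_{L^p(\mu)}\le E_p$ and $W_p(\gamma,\gamma_h)\le h+E_p$. The second one is the error notion of Li and Nochetto \cite{LN}.

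\subsection{Error Estimates for OT and Our Contribution}
Li and Nochetto \cite{LN} extended an inequality of Ambrosio and Gigli \cite{Gigli} to plans, and deduced $\wt E_2\le Ch^{1/2}$ for both schemes when $T$ is Lipschitz on $\mRd$. Berman \cite{Berman} had obtained this rate for a semi-discrete scheme and a different error notion. The rate has since been raised to $O(h)$ by Balakrishnan and Manole \cite[Theorem 3 and Corollary 2]{BM}, building on \cite{MBNW}. They need $T$ to be Lipschitz in the semi-discrete case and bi-Lipschitz in the fully-discrete case. At the other extreme are H\"older stability estimates that assume nothing on $T$; see \cite{Berman,DM,LM,OAI} for maps and \cite{Ford} for plans. These are uniform over the data, and so do not improve when $T$ is better than the worst case. Estimates for the optimal cost, and a test of discrete optimality, are given in \cite{BH}.

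Our question comes from \cite[Corollary 4.2]{LN}. For Lipschitz maps and a nondegenerate target, it bounds the two quantities
\begin{equation}\label{E:two}
\sum_i f_i\,|T(x_i)-m_i|^2
\qquad\text{and}\qquad
\sum_i f_i\,\diam(F_i)^2
\end{equation}
by the same right-hand side. The first is an unknown error. The second is computable, and reflects how much the discrete solution varies over one cell. \emph{Does the variation of the solution at scale $h$ control the error?} For the computed solution this asks for an a posteriori estimate. For the exact solution it asks for C\'ea's lemma, that is, for $T_h$ to be a quasi-best piecewise constant approximation of $T$. We know of no earlier work on either question.

We now describe the answer. Suppose that $f$ is bounded above and below. The measure $\nu$ is arbitrary for semi-discrete schemes, and satisfies the same bounds for fully-discrete ones. Let $\omega_q(\varphi)$ and $\omega_q(\varphi_h)$ be the $L^q$ moduli of continuity of $\nabla\varphi$ and $\nabla\varphi_h$ at scale $h$; see \eqref{E:omega}. We prove in Theorem \ref{T:main} that
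\begin{equation}\label{E:intro-main}
E_p\le C\,h^{\frac1p-\frac1{2q}}\,\min\big\{\omega_q(\varphi),\,\omega_q(\varphi_h)\big\}^{\frac12},
\qquad 1<q\le\infty,\quad \frac{2q}{q+1}\le p<2q .
\end{equation}
For $p=q=2$, the right-hand side is the geometric mean of the modulus and of $h^{1/2}$, which is the largest order the modulus can have. Choosing $\varphi$ in \eqref{E:intro-main} gives
\begin{equation}\label{E:intro-apriori}
T\in W^1_q\quad\Rightarrow\quad E_2+\wt E_2\le C\,h^{1-\frac1{2q}} .
\end{equation}
The first order rate of \cite{BM} is the endpoint $q=\infty$ of this scale. Choosing $\varphi_h$ gives an a posteriori estimate. On a Cartesian grid it reads
\begin{equation}\label{E:intro-apost}
E_2\le C\,h^{\frac14}\,\eta_2^{\frac12},\qquad \eta_2:=h+\Big(\sum_i h^d j_i^2\Big)^{\frac12},
\end{equation}
where $j_i$ is the largest jump between $m_i$ and a neighboring barycenter.

The square root cannot be avoided. We show in Theorem \ref{T:sharp} that \eqref{E:intro-main} is attained, up to a factor $h^\ve$, for every possible order of the moduli. For example, there are problems on a cube, with Voronoi masses on a Cartesian grid and $T$ bounded in $H^1$, for which
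\[
\eta_2^2+\sum_i f_i\diam(F_i)^2\le Ch^2,
\qquad
\sum_i f_i\,|T(x_i)-m_i|^2\ge c\,h^{\frac32+\ve}.
\]
So the two quantities in \eqref{E:two} can have different orders, and the worst-case rate for $H^1$ maps is $3/4$ although the mesh approximates them with rate $1$.

\subsection{Outline}
In Section \ref{S:assumptions} we state our assumptions and collect properties of convex functions. In Section \ref{S:stability} we prove that the Fenchel gap between the exact and the discrete solution is exponentially integrable at scale $h$. In Section \ref{S:estimates} we combine this with a pointwise form of the Ambrosio--Gigli inequality and derive \eqref{E:intro-main}--\eqref{E:intro-apost}. In Section \ref{S:sharp} we show that the exponents are optimal.

\section{Nondegeneracy and Oscillation}\label{S:assumptions}

We assume throughout that $h\le 1/150$, and that $\nu$ is supported in the closure of a bounded set $Y$.

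\begin{Assumption}[nondegeneracy]\label{A:data}
The set $X$ is a bounded connected Lipschitz domain and $0<c_1\le f\le c_2$ in $X$. Moreover, one of the following holds.
\begin{enumerate}
\item[(S)] $\nu_h=\nu$.
\item[(F)] $Y$ is a bounded Lipschitz open set, $\nu$ has a density $c_1\le g\le c_2$ in $Y$, and $\nu_h$ is the image of $\nu$ under a map that moves points by at most $h$.
\end{enumerate}
\end{Assumption}

We fix an open ball $B\supset(X\cup Y)+B_2$ and a number $L$ with $B\subset B_L$.

\begin{Assumption}[potentials]\label{A:pot}
The functions $\varphi,\varphi_h:\mRd\to\mR$ are convex and $L$-Lipschitz in $B$. They satisfy $y\in\partial\varphi(x)$ on $\supp\gamma$ and $y\in\partial\varphi_h(x)$ on $\supp\gamma_h$.
\end{Assumption}

Such potentials always exist by Kantorovich duality \cite{Villani}, and any choice is allowed. For instance, the optimal nodal values $\varphi_h(x_i)$ may be extended by
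\begin{equation}\label{E:ext}
\varphi_h(x):=\max_{y\in\supp\nu_h}\ \min_i\ \big(\varphi_h(x_i)+y\cdot(x-x_i)\big).
\end{equation}
In Sections \ref{S:assumptions}--\ref{S:estimates}, constants $C$ depend only on $d,L,c_1,c_2,X$, on $Y$ in case (F), and on the Lebesgue exponents involved.

For a convex function $\phi:\mRd\to\mR$ we define the \emph{oscillation} and the \emph{modulus}
\begin{equation}\label{E:omega}
o_r\phi(x):=\diam\partial\phi\big(B_r(x)\big),
\qquad
\omega_q(\phi):=h+\|o_h\phi\|_{L^q(X+B_1)} .
\end{equation}
The Laplacian $\Delta\phi$ is a nonnegative measure. The next lemma is close to estimates of Carlier, Delalande and M\'erigot \cite{CDM}.

\begin{Lemma}[oscillation of convex functions]\label{L:osc}
Let $\phi:\mRd\to\mR$ be convex.
\begin{enumerate}[(a)]
\item For all $x,\xi\in\mRd$ and $r>0$,
\[
o_r\phi(x)\le Cr^{1-d}\,\Delta\phi\big(B_{4r}(x)\big)\le Cr^{-d}\int_{B_{8r}(x)}|\nabla\phi-\xi| .
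\]
\item If $r\ge h$, then $\displaystyle o_r\phi(x)\le C\,\frac rh\,r^{-d}\int_{B_{5r}(x)}o_h\phi$.
\item Let $\Omega$ be a bounded Lipschitz open set and let $|\nabla\phi|\le L$ in $\Omega+B_{5r}$. Then every Lipschitz function $w\ge0$ satisfies
\[
\int_\Omega w\;o_r\phi\le C(\Omega)\,L\,r\int_\Omega\big(w+|\nabla w|\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Subtract from $\phi$ a supporting affine function at $x$, and call the result $b\ge0$. Its mean $\beta(t)$ over $\partial B_t(x)$ is convex and nondecreasing, with $\beta(0)=0$. By the divergence theorem, $\beta(t)\le t\beta'(t^+)=Ct^{2-d}\Delta\phi(B_t(x))$. The mean value inequality gives $\sup_{B_{2r}(x)}b\le2^d\beta(4r)$, and the subgradients of $b$ in $B_r(x)$ are bounded by $r^{-1}\sup_{B_{2r}(x)}b$. This proves the first inequality. For the second one, test $\Delta\phi=\dv(\nabla\phi-\xi)$ with a cutoff function.

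(b) The second inequality in (a) gives $\Delta\phi(B_{h/2}(z))\le Ch^{d-1}o_h\phi(z)$. Integrating over $z\in B_{5r}(x)$ yields $\Delta\phi(B_{4r}(x))\le Ch^{-1}\int_{B_{5r}(x)}o_h\phi$. Now use (a) again.

(c) Let $\phi_r$ be the convolution of $\phi$ with a mollifier that is supported in $B_{5r}$ and at least $cr^{-d}$ in $B_{4r}$. Then $o_r\phi\le Cr\Delta\phi_r$ by (a), and $|\nabla\phi_r|\le L$ in $\Omega$. Integrate $\int_\Omega w\,\Delta\phi_r$ by parts and apply the trace inequality in $W^1_1(\Omega)$.
\end{proof}

\begin{remark}[interpretation of $\omega_q$]\label{R:omega}
Lemma \ref{L:osc}(a) with $\xi=T(x)$ gives, for norms in $L^q(X+B_1)$,
\[
\sup_{|z|\le h}\|T(\cdot+z)-T\|\le\|o_h\varphi\|\le C\sup_{|z|\le8h}\|T(\cdot+z)-T\| .
\]
So $\omega_q(\varphi)$ is essentially the usual modulus of continuity of $T$. The best approximation of $T$ by constants on the cells $V_i$ has $L^q(\mu)$ error at most $C\omega_q(\varphi)$. Moreover, part (c) with $w=1$ and the bound $o_h\le2L$ show that both moduli always lie between $h$ and $Ch^{1/q}$.
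\end{remark}

We next introduce the conjugate potential and the \emph{Fenchel gap}
\[
\psi(y):=\sup_{x\in B}\big(x\cdot y-\varphi(x)\big),\qquad D(x,y):=\varphi(x)+\psi(y)-x\cdot y ,
\]
and define $\psi_h,D_h$ from $\varphi_h$ in the same way. The functions $\psi,\psi_h$ are convex and $L$-Lipschitz. Both gaps are nonnegative on $B\times\mRd$, with $D=0$ on $\supp\gamma$ and $D_h=0$ on $\supp\gamma_h$.

\begin{Lemma}[gap vs distance]\label{L:gap}
If $B_r(x)\subset B$ and $y,\xi\in\mRd$, then
\begin{align*}
r\,|y-\xi|&\le D(x,y)+r\sup\big\{|\xi'-\xi|:\ \xi'\in\partial\varphi(B_r(x))\big\},\\
r\,|x-\xi|&\le D(x,y)+r\sup\big\{|\xi'-\xi|:\ \xi'\in\partial\psi(B_r(y))\big\}.
\end{align*}
The same holds for $(\varphi_h,\psi_h,D_h)$.
\end{Lemma}

\begin{proof}
Let $|z|=r$ and $\xi'\in\partial\varphi(x+z)$. Since $D(x+z,y)\ge0$, we have
\[
D(x,y)\ge y\cdot z+\varphi(x)-\varphi(x+z)\ge(y-\xi')\cdot z .
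\]
Take $z$ in the direction of $y-\xi$. The second inequality follows in the same way from $D(x,y+z)\ge0$.
\end{proof}

\section{Exponential Stability of Optimal Transport Plans}\label{S:stability}

The stability estimates of \cite{Gigli,LN,BM} rest on the mean value of the Fenchel gap. We need its whole distribution. To obtain it, we test the marginal constraints with a nonlinear function of $\varphi_h-\varphi$, as in Moser's method for elliptic equations \cite{Moser}.

\begin{Theorem}[exponential integrability of the gap]\label{T:exp}
Under Assumptions \ref{A:data} and \ref{A:pot},
\begin{equation}\label{E:exp}
\int\sinh\Big(\frac{D}{Ch}\Big)\,d\gamma_h+\int\sinh\Big(\frac{D_h}{Ch}\Big)\,d\gamma\le Ch .
\end{equation}
Consequently, for every $1\le\ell<\infty$,
\begin{equation}\label{E:moments}
\|D\|_{L^\ell(\gamma_h)}+\|D_h\|_{L^\ell(\gamma)}\le C\,h^{1+\frac1\ell}.
\end{equation}
\end{Theorem}

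\begin{remark}[interpretation of \eqref{E:exp}]
The gap has mean $O(h^2)$. It may reach the size $h$ on a set of mass $O(h)$, but larger values are exponentially rare. The example of Section \ref{S:sharp} nearly realizes this extreme distribution.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T:exp}]
Set $u:=\varphi_h-\varphi$ and $v:=\psi-\psi_h$. Both are $2L$-Lipschitz in $B$. Adding a constant to $\varphi_h$, we may assume that $0$ is a median of $u$ in $X$ for the Lebesgue measure. Since $D_h-D=u(x)-v(y)$, we have
\begin{equation}\label{E:sign}
u(x)-v(y)=D_h\ge0\ \text{ on }\supp\gamma,\qquad
v(y)-u(x)=D\ge0\ \text{ on }\supp\gamma_h .
\end{equation}
Let $r:=30h$ and $H:=Mh$, where $M\ge60L$ will be fixed in Step 3. Until then, constants do not depend on $M$. Define
\[
\Phi(t):=H\sinh(t/H),\qquad w(t):=\Phi'(t)=\cosh(t/H).
\]
Then $|w'|\le w/H$, so $w$ changes by a factor of at most $e$ over intervals of length $H$. By \eqref{E:sign}, the integrals
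\[
I:=\int\big(\Phi(u(x))-\Phi(v(y))\big)\,d\gamma,\qquad
I_h:=\int\big(\Phi(v(y))-\Phi(u(x))\big)\,d\gamma_h
\]
have nonnegative integrands. We also introduce the finite quantities
\begin{align*}
P&:=\int w(u)\,|\nabla u|\,d\mu+\int w(v)\,|\nabla v|\,d\nu,
\qquad
S:=\int w(u)\,d\mu+\int w(v)\,d\nu,\\
R&:=\int w(u)\,(o_r\varphi+o_r\varphi_h)\,d\mu+\int w(v)\,(o_r\psi+o_r\psi_h)\,d\nu .
\end{align*}
We write the argument for case (F). In case (S) it is the same, with the $\nu$-integrals omitted from $P$, $R$ and $S$.

\smallskip
\emph{Step 1: Consistency.} The marginal constraints give
\[
I+I_h=\int\Phi(u)\,d(\mu-\mu_h)-\int\Phi(v)\,d(\nu-\nu_h).
\]
For a.e. $x\in V_i$ we have $|u(x_i)-u(x)|\le2Lh\le H$ and, by convexity,
\[
|u(x_i)-u(x)|\le h\,\big(|\nabla u|+o_r\varphi+o_r\varphi_h\big)(x).
\]
The same bounds hold for $v$. The mean value theorem thus yields
\begin{equation}\label{E:step1}
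I+I_h\le e\,h\,(P+R).
\end{equation}

\emph{Step 2: Coercivity.} For $\gamma$-a.e. $(x,y)$ we have $\nabla u(x)=\nabla\varphi_h(x)-y$ and $\nabla v(y)=x-\nabla\psi_h(y)$. Lemma \ref{L:gap} (gap vs distance) and the bound $2Lr\le H$ imply
\begin{align*}
r\,|\nabla u(x)|&\le\min\{D_h(x,y),H\}+r\,o_r\varphi_h(x),\\
r\,|\nabla v(y)|&\le\min\{D_h(x,y),H\}+r\,o_r\psi_h(y).
\end{align*}
For $a\ge b$, integrating $w$ near either end of $[b,a]$ gives
\[
\Phi(a)-\Phi(b)\ge e^{-1}\min\{a-b,H\}\,\max\{w(a),w(b)\}.
\]
In view of \eqref{E:sign}, we obtain $rP\le2eI+rR$. Since $4e^2<30$, estimate \eqref{E:step1} gives $2eI\le\frac r2(P+R)$, whence
\begin{equation}\label{E:step2}
P\le3R,\qquad I+I_h\le4e\,hR .
\end{equation}

\emph{Step 3: Absorption.} Lemma \ref{L:osc}(c), the bounds on the densities, and $|w'|\le w/H$ give
\[
R\le Ch\,(S+P/H).
\]
Write $w(u)-1=(w(u_+)-1)+(w(u_-)-1)$. Each term vanishes on half of $X$, so Poincar\'e's inequality in $W^1_1(X)$ yields $\int w(u)\,d\mu\le1+CP/H$. Moreover $|w(a)-w(b)|\le(\Phi(a)-\Phi(b))/H$ for $a\ge b$, so that $\int w(v)\,d\nu\le\int w(u)\,d\mu+I/H$. Combining these bounds with \eqref{E:step2}, we arrive at
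\[
R\le C_0\,h\,(1+R/H),
\]
with $C_0$ independent of $M$. The choice $M:=\max\{60L,2C_0\}$ gives $R\le2C_0h$, and therefore $I+I_h\le Ch^2$.

Finally, for $a\ge b$,
\[
\Phi(a)-\Phi(b)=2H\cosh\frac{a+b}{2H}\,\sinh\frac{a-b}{2H}\ge2H\sinh\frac{a-b}{2H}.
\]
Together with \eqref{E:sign}, this proves \eqref{E:exp}. Estimate \eqref{E:moments} follows because $t^\ell\le C\sinh t$ for $t\ge0$.
\end{proof}

\section{A Priori and A Posteriori Error Estimates}\label{S:estimates}

If $T$ is $\lambda$-Lipschitz on $\mRd$, the inequality behind \cite{Gigli,LN} bounds $|y-T(x)|^2$ by $2\lambda$ times the Fenchel gap. We now replace $\lambda$ by a maximal function, which is available for every convex potential. This is in the spirit of the pointwise interpolation inequalities of Maz'ya and Shaposhnikova \cite{MS}. An integral inequality of Gagliardo--Nirenberg type plays a related role in \cite{DM}.

\begin{Proposition}[pointwise stability]\label{P:point}
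Let $\mathcal M$ be the Hardy--Littlewood maximal function of $1_{X+B_1}\,o_h\varphi$. If $x\in X$, $x'\in B_h(x)$, $\xi\in\partial\varphi(B_h(x))$ and $y\in\mRd$, then
\begin{equation}\label{E:point}
|y-\xi|^2\le C\,\mathcal M(x)\Big(\frac{D(x',y)}h+o_{2h}\varphi(x)\Big)+C\,D(x',y)^2 .
\end{equation}
The same holds for $(\varphi_h,D_h)$.
\end{Proposition}

\begin{proof}
Write $D=D(x',y)$ and $\mathcal M=\mathcal M(x)$. For $h\le r\le\frac1{10}$, Lemma \ref{L:gap} (gap vs distance) at the point $x'$ and Lemma \ref{L:osc}(b) give
\[
|y-\xi|\le\frac Dr+o_{2r}\varphi(x),\qquad o_{2r}\varphi(x)\le C\,\frac rh\,\mathcal M .
\]
If $D\le h\mathcal M$, take $r=h$. Both $D/h$ and $o_{2h}\varphi(x)$ are then at most $C\mathcal M$, and \eqref{E:point} follows. If $\mathcal M\le100\,hD$, take $r=\frac1{10}$ to get $|y-\xi|\le CD$. In the remaining case $r=(hD/\mathcal M)^{1/2}$ is admissible and gives $|y-\xi|^2\le C\mathcal MD/h$.
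\end{proof}

We are now ready for the main estimate. For $q=\infty$, the range of $p$ below is $2\le p<\infty$.

\begin{Theorem}[square-root C\'ea lemma]\label{T:main}
Let Assumptions \ref{A:data} and \ref{A:pot} hold. If $1<q\le\infty$ and $\frac{2q}{q+1}\le p<2q$, then
\begin{align}
E_p+\wt E_p&\le C\,h^{\frac1p-\frac1{2q}}\,\omega_q(\varphi)^{\frac12},\label{E:apriori}\\
E_p&\le C\,h^{\frac1p-\frac1{2q}}\,\omega_q(\varphi_h)^{\frac12}.\label{E:apost}
\end{align}
\end{Theorem}

\begin{proof}
Define $\ell\in[1,\infty)$ by $\frac2p=\frac1q+\frac1\ell$. Let $\Gamma_h:=\sum_i\mu|_{V_i}\otimes\delta_{x_i}\otimes\nu_i$ be the glued measure in the variables $(x,x',y)$. Under $\Gamma_h$, the point $x$ has law $\mu$ and the pair $(x',y)$ has law $\gamma_h$.

We apply Proposition \ref{P:point} (pointwise stability) with $\xi=T(x)$ and with $\xi=T(x')$. H\"older's inequality for $\Gamma_h$ gives
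\[
E_p^2+\wt E_p^2\le C\,\|\mathcal M\|_{L^q(\mu)}\Big(\frac{\|D\|_{L^\ell(\gamma_h)}}h+\|o_{2h}\varphi\|_{L^\ell(\mu)}\Big)+C\,\|D\|_{L^p(\gamma_h)}^2 .
\]
Since $q>1$, the maximal theorem yields $\|\mathcal M\|_{L^q(\mu)}\le C\omega_q(\varphi)$. Lemma \ref{L:osc}(c) with $w=1$ and $o_{2h}\varphi\le2L$ yield $\|o_{2h}\varphi\|_{L^\ell(\mu)}\le Ch^{1/\ell}$. Inserting \eqref{E:moments}, we get
\[
E_p^2+\wt E_p^2\le C\,h^{\frac1\ell}\,\omega_q(\varphi)+C\,h^{2+\frac2p}.
\]
The last term is dominated by the previous one because $\omega_q(\varphi)\ge h$. This proves \eqref{E:apriori}.

For \eqref{E:apost} we exchange the roles of the two solutions. Since $y\in\partial\varphi_h(B_h(x))$ holds $\Gamma_h$-a.e., Proposition \ref{P:point} for $\varphi_h$ gives
\[
|T(x)-y|^2\le C\,\mathcal M_h(x)\Big(\frac{D_h(x,T(x))}h+o_{2h}\varphi_h(x)\Big)+C\,D_h(x,T(x))^2,
\]
where $\mathcal M_h$ is the corresponding maximal function. The pair $(x,T(x))$ has law $\gamma$, so we conclude as before from the second half of \eqref{E:moments}.
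\end{proof}

\begin{Corollary}[convergence rates for Sobolev maps]\label{C:sobolev}
Let $p,q$ be as in Theorem \ref{T:main}, and let $K:=1+\|D^2\varphi\|_{L^q(X+B_2)}$ be finite. Then
\[
E_p+\wt E_p+W_p(\gamma,\gamma_h)\le C\,K^{\frac12}\,h^{\frac12+\frac1p-\frac1{2q}} .
\]
\end{Corollary}

\begin{proof}
Lemma \ref{L:osc}(a) and Jensen's inequality give $\omega_q(\varphi)\le CKh$.
\end{proof}

The moduli involve the potentials in a neighborhood of $X$. On a cube, the exterior values can be eliminated by reflection. Let $X=(a,b)^d$, and let $\nu$ and $\nu_h$ be supported in $\overline X$. The potential \eqref{E:ext} satisfies $a\le\partial_k\varphi_h\le b$. We restrict it to $\overline X$ and extend it so that $\varphi_h-\frac12|x|^2$ is even with respect to every face. The extension is locally convex, and hence convex, because
\begin{equation}\label{E:reflect}
\varphi_h-a\,x^k\ \text{ is nondecreasing and }\ \varphi_h-b\,x^k\ \text{ is nonincreasing in }x^k
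\end{equation}
on $\overline X$; here and below, superscripts denote coordinates. We treat $\varphi$ in the same way. These reflected potentials satisfy Assumption \ref{A:pot} with $L$ depending only on $X$.

\begin{remark}[measurable densities on a cube]
Let $X=Y$ be a cube and $c_1\le f,g\le c_2$. The reflected potential $\varphi$ is the periodic Brenier potential of the reflected densities. It is therefore a strictly convex Alexandrov solution with $c_1/c_2\le\det D^2\varphi\le c_2/c_1$ \cite{CE}. Such solutions belong to $W^2_{q,\mathrm{loc}}$ for some $q=q(d,c_2/c_1)>1$ \cite{DFS,Schmidt}. By Corollary \ref{C:sobolev}, both schemes converge in $L^2$ with a rate strictly better than $h^{1/2}$, although the densities are merely measurable.
\end{remark}

We say that $\mu_h$ follows the \emph{Cartesian Voronoi rule} if the $V_i$ are cubes of side $h$ that tile the cube $X$, and the $x_i$ are their centers. The results above then apply with $\sqrt d\,h$ in place of $h$, which only affects constants. We reflect the pairs $(x_i,m_i)$ across the faces of $X$, so that every node has $2d$ neighbors, and set
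\begin{equation}\label{E:eta}
j_i:=\max_{|x_k-x_i|=h}|m_k-m_i|,\qquad
\eta_q:=h+\Big(\sum_{x_i\in X}h^d\,j_i^q\Big)^{\frac1q},
\end{equation}
with the usual modification for $q=\infty$.

\begin{Corollary}[a posteriori error estimator]\label{C:estimator}
Let Assumption \ref{A:data} hold on a cube $X$, let $\nu,\nu_h$ be supported in $\overline X$, and let $\mu_h$ follow the Cartesian Voronoi rule. For $p,q$ as in Theorem \ref{T:main},
\[
E_p\le C\,h^{\frac1p-\frac1{2q}}\,\eta_q^{\frac12}.
\]
Conversely, $\eta_q\le C\big(\|T-T_h\|_{L^q(\mu)}+\omega_q(\varphi)\big)$ for the reflected potential $\varphi$.
\end{Corollary}

\begin{proof}
For the reflected potential, $m_k\in\partial\varphi_h(x_k)$ at all nodes, including the mirror images. Let $r=\sqrt d\,h$ and $x\in\mRd$, and let $x_i$ be a node nearest to $x$. Let $\delta$ be the maximum of $|m_k-m_i|$ over the nodes $x_k\in B_{4r}(x)$. The convex function $\varphi_h-\varphi_h(x_i)-m_i\cdot(\,\cdot-x_i)$ is nonnegative, and at these nodes it is at most $(m_k-m_i)\cdot(x_k-x_i)\le8r\delta$. The convex hull of these nodes contains $B_{2r}(x)$, whence $o_r\varphi_h(x)\le16\delta$. Since $\delta$ is at most the sum of a bounded number of nearby jumps $j_k$, we get $\omega_q(\varphi_h)\le C\eta_q$. Now apply \eqref{E:apost}.

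For the converse, let $x_k=x_i+z$ be a neighbor of $x_i$. For a.e. $x\in V_i$,
\[
|m_k-m_i|\le|m_k-T(x+z)|+o_h\varphi(x)+|T(x)-m_i| .
\]
It remains to take $L^q$ norms.
\end{proof}

\begin{remark}[Laguerre cells]\label{R:laguerre}
By monotonicity of $\partial\varphi_h$, the $k$-th coordinate of any $y\in F_i$ lies between those of the barycenters at $x_i\pm he_k$. Hence $\diam F_i\le2\sqrt d\,j_i$, and $C\eta_2^2$ dominates the second quantity in \eqref{E:two}.
\end{remark}

\section{Optimality of the Error Estimates}\label{S:sharp}

We now show that the exponents in Theorem \ref{T:main} and in Corollaries \ref{C:sobolev} and \ref{C:estimator} cannot be improved. The parameter $t$ below ranges over all orders of magnitude that the moduli can have; see Remark \ref{R:omega} (interpretation of $\omega_q$).

\begin{Theorem}[optimality of the exponents]\label{T:sharp}
Let $d\ge2$, $1<q\le\infty$, $0<\ve<1$ and $X=Y=(-3,3)^d$. There are constants $c,C>0$, depending only on $d,q,\ve$, with the following property. If $1/h$ is an integer and $h\le t\le c\,h^{1/q}$, then there exist probability densities $c\le f\le C$ and $0<g\le C$ on $X$ such that the semi-discrete scheme with the Cartesian Voronoi rule satisfies
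\begin{equation}\label{E:sharp-small}
h\,\|D^2\varphi\|_{L^q(X+B_2)}+\omega_q(\varphi)+\omega_q(\varphi_h)+\eta_q\le C\,t
\end{equation}
for potentials obeying Assumption \ref{A:pot} with $L\le C$, while for all $1\le p<\infty$
\begin{equation}\label{E:sharp-large}
\min\Big\{\|T-T_h\|_{L^p(\mu)},\ \Big(\sum_if_i\,|T(x_i)-m_i|^p\Big)^{\frac1p}\Big\}
\ge c\,h^{\frac1p-\frac1{2q}+\ve}\,t^{\frac12}.
\end{equation}
\end{Theorem}

By Jensen's inequality, \eqref{E:sharp-large} also bounds $E_p$ and $\wt E_p$ from below. The choice $p=q$, $t=h$ gives a best approximation error $O(h)$ and an actual error of at least $c\,h^{\frac12+\frac1{2p}+\ve}$. Thus C\'ea's lemma fails for every $1<p<\infty$.

The mechanism is a pollution effect. Far from the origin, discretization displaces mass by $O(h)$. The density $f$ funnels the resulting flux into a small ball, where the displacement $s$ is much larger than $h$. In that ball $T$ has a steep layer of thickness $s$, which the scheme resolves well but puts in the wrong place.

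We build the funnel first. Its profile is a singular solution of a linear elliptic equation, of the kind found by Meyers \cite{Meyers} and by Piccinini and Spagnolo \cite{PS}. We write $\langle x\rangle:=1+|x|$.

\begin{Lemma}[invariant density]\label{L:invariant}
For each $0<\alpha<1$ there are $W\in C^\infty(\mR^2)$ and $\sigma_0,C>0$ such that
\[
W(x)=x^1+x^2\ \text{ in }B_3,\qquad |D^kW(x)|\le C\langle x\rangle^{\alpha-k}\quad(k=0,1,2),
\]
and such that, for $0<\sigma\le\sigma_0$, the map $id+\sigma\nabla W$ is a diffeomorphism of $\mR^2$ that preserves a measure with density between $C^{-1}$ and $C$.
\end{Lemma}

\begin{proof}
After a rotation and multiplication by a constant, it suffices to achieve $W=x^1$ in $B_3$. Let $(r,\vartheta)$ be polar coordinates. Choose a smooth, even, $2\pi$-periodic function $\Theta$ with
\[
\Theta(\pi-\vartheta)=-\Theta(\vartheta),\qquad \Theta'<0\ \text{ in }(0,\pi),\qquad \Theta(\vartheta)=\cos\alpha\vartheta\ \text{ near }0 .
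\]
The quotient $(\Theta''+\alpha^2\Theta)/\Theta'$ vanishes near $0$ and $\pi$, and so is smooth, odd and periodic. Therefore
\[
A(\vartheta):=\exp\Big(-\int_0^\vartheta\frac{\Theta''+\alpha^2\Theta}{\Theta'}\Big)
\]
is smooth, positive and periodic, and $(A\Theta')'+\alpha^2A\Theta=0$. The function $W_\infty:=r^\alpha\Theta$ thus satisfies, for $r>0$,
\[
\dv(A\nabla W_\infty)=0,\qquad
\partial_1W_\infty=r^{\alpha-1}\big(\alpha\Theta\cos\vartheta-\Theta'\sin\vartheta\big)\ge c\,r^{\alpha-1}.
\]
The quotient $\Theta/\cos\vartheta$ has a positive lower bound. We can thus fix $N$ so that $(NW_\infty-x^1)\cos\vartheta\ge0$ in $B_4$. Let $\chi(r)$ be smooth and nonincreasing, equal to $1$ for $r\le3$ and to $0$ for $r\ge4$. Set $W:=\chi x^1+(1-\chi)NW_\infty$. The upper bounds on $D^kW$ are clear, and
\begin{equation}\label{E:monotone}
\partial_1W=\chi+(1-\chi)N\partial_1W_\infty-\chi'\,(NW_\infty-x^1)\cos\vartheta\ge c\,\langle x\rangle^{\alpha-1}.
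\end{equation}
We modify $A$ in $B_1$ to make it smooth and positive on $\mR^2$. Then $\dv(A\nabla W)$ has compact support.

For small $\sigma$, the map $G:=id+\sigma\nabla W$ is a diffeomorphism. Taylor expansion gives
\[
\Lambda(x):=\log\frac{A(G(x))\det DG(x)}{A(x)}
=\sigma\,\frac{\dv(A\nabla W)}{A}(x)+O\big(\sigma^2\langle x\rangle^{2\alpha-4}\big),
\]
so $|\Lambda|\le C\sigma\langle x\rangle^{2\alpha-4}$. Let $z_n:=G^n(x)$ be an orbit and let $\tau_n$ be the first coordinate of $z_n$. By \eqref{E:monotone}, $c\sigma\langle z_n\rangle^{\alpha-1}\le\tau_{n+1}-\tau_n\le C$. Hence
\[
\sum_{n\ge0}|\Lambda(z_n)|\le C\sum_{n\ge0}\frac{\tau_{n+1}-\tau_n}{\langle\tau_n\rangle^{2}}\le C\int_{\mR}\frac{d\tau}{\langle\tau\rangle^2}\le C .
\]
The function $f_0(x):=A(x)\exp\sum_{n\ge0}\Lambda(z_n)$ is therefore bounded above and below, uniformly in $\sigma$. It satisfies $(f_0\circ G)\det DG=f_0$, which is the asserted invariance.
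\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
It suffices to treat $d=2$. For $d>2$, take the product with the identity transport of the uniform measure on $(-3,3)^{d-2}$. We first write down $\varphi_h$ and $\varphi$. We then construct a density $f$ for which they are exactly the discrete and the continuous solution.

\smallskip
\emph{Step 1: Parameters.} Let $\alpha:=\ve/2$. Let $\kappa>0$ be a small constant depending on $\alpha$. Define $\rho$ and $s$ by
\[
\rho^{2-\alpha}:=t\,h^{-\frac1q},\qquad s:=\Big(\lfloor\kappa\rho^{\alpha-1}\rfloor+\frac12\Big)h .
\]
We have $\rho\ge\rho^{2-\alpha}\ge h$. If the constant $c$ in the statement is small in terms of $\kappa$, then $\rho\le\frac1{10}$ and
\begin{equation}\label{E:param}
\tfrac12\kappa h\rho^{\alpha-1}\le s\le2\kappa h\rho^{\alpha-1},\qquad h\le\kappa s,\qquad s\le2\kappa\rho .
\end{equation}
Constants in Steps 2--5 do not depend on $\kappa$. The cells $V_i$ have their vertices in $h\mathbb Z^2$, and we continue the grid to all of $\mR^2$.

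\smallskip
\emph{Step 2: The discrete potential.} Let $b(\tau):=\sqrt{1+\tau^2}$. Let $0\le\zeta\le1$ be smooth, supported in the interior of $B_1$, and equal to $1$ in $B_{1/2}$. Set
\[
\phi(x):=\frac{|x|^2}2+\kappa\rho s\;b\Big(\frac{x^1}s\Big)\,\zeta\Big(\frac x\rho\Big),
\qquad
a(x):=1+\kappa\,\frac\rho s\;b''\Big(\frac{x^1}s\Big)\,\zeta\Big(\frac x\rho\Big).
\]
Since $s\le\rho$, $|b'|\le1$ and $|b'''|\le Cb''$, we have
\begin{equation}\label{E:hess}
D^2\phi=\diag(a,1)+O(\kappa),\qquad|\nabla a|\le Ca/s .
\end{equation}
So $\phi$ is uniformly convex, and $\nabla\phi$ is a diffeomorphism equal to the identity outside $B_\rho$. By \eqref{E:param}, $a$ changes by a factor $1+O(\kappa)$ over distances $O(h)$.

Let $\varphi_h$ be the convex envelope of the values of $\phi$ at all nodes of the plane. Then $\varphi_h\ge\phi$, with equality at the nodes. The sets
\[
F_i:=\partial\varphi_h(x_i),\qquad V_i':=(\nabla\phi)^{-1}(F_i)
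\]
form two partitions of $\mR^2$, up to null sets. We claim that
\begin{equation}\label{E:cells}
V_i'\subset\Big\{x:\ |x^k-x_i^k|\le\Big(\frac12+C\kappa\Big)h,\quad k=1,2\Big\}.
\end{equation}
Indeed, if $x=x_i+\xi\in V_i'$, then
\begin{equation}\label{E:neighbor}
\pm\,\partial_k\phi(x)\le\frac{\phi(x_i\pm he_k)-\phi(x_i)}h\le\pm\,\partial_k\phi(x_i\pm he_k).
\end{equation}
Let $\xi^k$ be the coordinate of largest modulus, and suppose that $\xi^k\ge2h$. Then \eqref{E:hess} gives
\[
\partial_k\phi(x)-\partial_k\phi(x_i+he_k)\ge(1-C\kappa)(\xi^k-h)-C\kappa\,\xi^k>0,
\]
which contradicts \eqref{E:neighbor}. The case $\xi^k\le-2h$ is symmetric, so $|\xi|\le Ch$. We can now expand the first inequality of \eqref{E:neighbor} around $x_i$. With $a_1=a(x_i)$ and $a_2=1$, we get $\pm a_k\xi^k\le\frac12a_kh+C\kappa a_kh$ for $k=1,2$. This is \eqref{E:cells}.

If $x_i\notin B_{\rho+h}$, then $\phi=\frac12|x|^2$ in $B_h(x_i)$, so \eqref{E:neighbor} gives $V_i'=F_i\subset V_i$. Since both families are partitions, $V_i'=V_i$ for all $x_i\notin B_{2\rho}$.

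\smallskip
\emph{Step 3: The continuous potential.} With $W$ from Lemma \ref{L:invariant} (invariant density), let $w_0(x):=s\rho\,W(x/\rho)$. Since $s/\rho\le2\kappa\le\sigma_0$, the map $G_0:=id+\nabla w_0$ preserves a measure $\mu_0$ whose density is bounded above and below in terms of $\alpha$ only. In $B_{3\rho}$, $G_0$ is the translation by $(s,s)$. In the frame $Z:=X\setminus[-1,1]^2$, \eqref{E:param} gives
\[
|w_0|+|\nabla w_0|+|D^2w_0|\le Cs\rho^{1-\alpha}\le C\kappa h .
\]
Let $w$ be the product of $w_0$ with a fixed cutoff function that equals $1$ in $[-2,2]^2$ and is supported in $X$. Then $|D^2w|\le C\kappa$ everywhere and $|\nabla w|\le C\kappa h$ in $Z$.

Next fix a smooth function $\beta_0$ supported in $B_{1/4}$, with $\beta_0(\xi)=\xi^1\xi^2$ in $B_{1/8}$. Consider an edge shared by two cells of $Z$. Let $h\xi^1$ and $h\xi^2$ be the normal and tangential coordinates relative to its midpoint. Let $\beta$ be the sum, over all such edges, of the functions $\delta h^2\beta_0(\xi)$. Their supports are disjoint and lie in $Z$. We fix the absolute constant $0<\delta\le1$ so that $|D^2\beta|\le\frac14$ and $|\nabla\beta|\le\frac h8$. For small $\kappa$,
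\[
G:=id+\nabla w+\nabla\beta
\]
is a diffeomorphism with $|DG-I|\le\frac12$ and $G(X)=X$. It equals $G_0$ in $[-1,1]^2$, and it moves the points of $Z$ by at most $h/4$.

The Legendre transform $\phi^*$ equals $\frac12|y|^2$ outside $B_\rho$, and $w+\beta$ is linear in $B_{3\rho}$. Hence $\phi^*+w+\beta$ has a positive definite Hessian, and its gradient is $G\circ(\nabla\phi)^{-1}$. We define
\[
\varphi:=(\phi^*+w+\beta)^*,\qquad T=\nabla\varphi=\nabla\phi\circ G^{-1},\qquad \wt V_i:=T^{-1}(F_i)=G(V_i').
\]
The sets $\wt V_i$ with $x_i\in X$ form a partition of $X$. Whichever density we choose for $\mu$, the map $T$ is optimal from $\mu$ to $\nu:=T_\#\mu$. Moreover, $\varphi_h$ solves the semi-discrete problem with Voronoi masses precisely when the residuals
\[
R_i:=\nu(F_i)-\mu(V_i)=\mu(\wt V_i)-\mu(V_i)
\]
vanish. We start from $\mu=\mu_0|_X$ and cancel the residuals in two stages.

\smallskip
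\emph{Step 4: Inner residuals.} If $x_i\in[-1,1]^2$, the invariance of $\mu_0$ gives
\[
R_i=\mu_0(V_i')-\mu_0(V_i)=\sum_{k\ne i}(J_{ik}-J_{ki}),\qquad J_{ik}:=\mu_0(V_i'\cap V_k).
\]
By Step 2, $J_{ik}\le C\kappa h^2$, and $J_{ik}=0$ unless $x_i\in B_{\rho+h}$ and the cells $V_i,V_k$ share a vertex $z$. Since $s/h$ is a half-integer, the point $z-(s,s)$ is a node $x_n\in B_{2\rho}$. By \eqref{E:cells}, the disk $B_{h/4}(x_n)$ meets no cell of the partition $(V_i')$ other than $V_n'$. Thus $B_{h/4}(z)\subset\wt V_n$.

For each such pair, we remove the mass $J_{ik}$ uniformly from the quarter disk $B_{h/4}(z)\cap V_k$ and spread it uniformly over $B_{h/4}(z)\cap V_i$. This leaves every $\mu(\wt V_n)$ unchanged, and it cancels all residuals in $[-1,1]^2$. The density changes by at most $C\kappa$, so it remains bounded below if $\kappa$ is small.

\smallskip
\emph{Step 5: Outer residuals.} Let $V_i,V_k\subset Z$ share an edge, with $V_i$ on the side $\xi^1<0$. On the rectangle $-\frac\delta{40}<\xi^1<0$, $\frac1{20}<\xi^2<\frac1{10}$, the map $G$ increases $\xi^1$ by at least $\frac\delta{20}-C\kappa\ge\frac\delta{40}$. It therefore sends this rectangle into $V_k$. Likewise, it sends the opposite rectangle from $V_k$ into $V_i$. Hence
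\begin{equation}\label{E:slivers}
|\wt V_i\cap V_k|\ge c\,h^2\qquad\text{and}\qquad|\wt V_k\cap V_i|\ge c\,h^2 .
\end{equation}

All the residuals add up to zero, and so by Step 4 do those in $Z$. Let $S$ be a union of cells of $Z$. Since $G$ and $G^{-1}$ move the points of $Z$ by at most $h$,
\[
\Big|\sum_{V_i\subset S}R_i\Big|=|\mu(G(S))-\mu(S)|\le Ch\,\mathcal H^1(\partial S).
\]
The same sum is also bounded by $Ch\,\mathcal H^1(\partial(Z\setminus S))$. The trace and Poincar\'e inequalities in $BV(Z)$ bound the smaller of these two perimeters by $C\mathcal H^1(\partial S\cap Z)$. Consequently
\[
\Big|\sum_{V_i\subset S}R_i\Big|\le Ch^2\,\#\{\text{edges separating }S\text{ from }Z\setminus S\}.
\]
By the max-flow min-cut theorem \cite{Gale}, this cut condition provides numbers $0\le J'_{ik}\le Ch^2$, indexed by ordered pairs of cells of $Z$ sharing an edge, with $\sum_k(J'_{ik}-J'_{ki})=-R_i$. We add the mass $J'_{ik}$ uniformly on $\wt V_i\cap V_k$. This raises $R_i$ and lowers $R_k$ by $J'_{ik}$, so all residuals now vanish. By \eqref{E:slivers}, the density stays bounded.

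We normalize $\mu$ to have mass one. Its density satisfies $c\le f\le C$, and the density of $\nu$ satisfies $0<g\le C$ because $\det DT\ge c$. The constant $\kappa$ is now fixed.

\smallskip
\emph{Step 6: Proof of \eqref{E:sharp-small}.} We have $|D^2\varphi|\le C\,a\circ G^{-1}$. Comparison with the bilinear interpolant of $\phi$ gives $0\le\varphi_h-\phi\le Ch^2a$. Testing the subgradient inequality at distance $h$, we get $|\xi-\nabla\phi(x)|\le Ch\,a(x)$ for all $\xi\in\partial\varphi_h(x)$. Hence $o_h\varphi_h\le Ch\,a$ and $j_i\le Ch\,a(x_i)$, and Assumption \ref{A:pot} holds with $L\le C$. By Lemma \ref{L:osc}(a) and \eqref{E:param}, every term in \eqref{E:sharp-small} is at most
\[
Ch\,\|a\|_{L^q(X+B_3)}\le Ch\Big(1+\frac\rho s\,(\rho s)^{\frac1q}\Big)\le C\big(h+\rho^{2-\alpha}h^{\frac1q}\big)\le Ct .
\]

\emph{Step 7: Proof of \eqref{E:sharp-large}.} Consider the cells $V_i$ contained in $[0,s]\times[-\frac\rho4,\frac\rho4]$. Their total mass is at least $c\rho s$. Let $x\in V_i$ and $y\in F_i$. Then $T(x)=\nabla\phi(x-(s,s))$, and $y=\nabla\phi(z)$ for some $z\in B_{2h}(x)$ by \eqref{E:cells}. Both arguments lie in $B_{\rho/2}$, where $\partial_1\phi(z)=z^1+\kappa\rho\,b'(z^1/s)$. Since $z^1\ge x^1-s/2$,
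\[
y^1-T^1(x)\ge\kappa\rho\,\Big(b'\Big(\frac{x^1}s-\frac12\Big)-b'\Big(\frac{x^1}s-1\Big)\Big)\ge c\rho .
\]
This applies to $y=m_i$, because $F_i$ is convex, and in particular to $x=x_i$. Both errors in \eqref{E:sharp-large} are therefore at least
\[
c\,\rho\,(\rho s)^{\frac1p}\ge c\,\big(t\,h^{-\frac1q}\big)^{\frac12}\,h^{\frac1p}\,\rho^{\frac\alpha2+\frac\alpha p}.
\]
Since $\rho\ge h$ and $\frac\alpha2+\frac\alpha p\le\ve$, the proof is complete.
\end{proof}

We close by comparing our results with those of \cite{LN,BM} and stating their limits.

\begin{enumerate}[$\bullet$]
\item
The estimates of \cite{LN,BM} need no bounds on the densities and use only $W_2(\mu,\mu_h)\le h$, but they require a Lipschitz map. Ours require nothing of the map, but they use Assumption \ref{A:data} and the pointwise condition $V_i\subset B_h(x_i)$, which the Voronoi rule satisfies. We also assume that $\gamma_h$ is exactly optimal.

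\item
For $q=\infty$ and $t=h$, the function $a$ in Step 2 is uniformly bounded. The maps of Theorem \ref{T:sharp} are then uniformly bi-Lipschitz, and both densities are bounded above and below. The optimal $L^p$ exponent for such data is thus $\frac12+\frac1p$ for $2\le p<\infty$. It equals the exponent of \cite{BM} at $p=2$ and tends to that of \cite{LN} as $p\to\infty$.

\item
Theorem \ref{T:sharp} is a worst-case statement. Its data depend on $h$ within a fixed class, and the ratio $c_2/c_1$ depends on $\ve$. We do not determine the optimal exponents for a fixed ratio or for a smooth density $f$.

\item
In general the density $g$ of Theorem \ref{T:sharp} has no uniform lower bound, since it is small on the image of the layer. Optimality is therefore proved in case (S). In case (F) we prove the upper bounds only.
\end{enumerate}

\end{document}
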